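\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[body={16cm, 22cm},centering]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\id}{id}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\eps}{\varepsilon}

\title{Conjugate Points and the Morse Index of Arbitrary Extremals}
\author{Claude}
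\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agrachev and Beschastnyi expressed the Morse index of an extremal of an optimal control problem, when it is finite, through a lift of its Jacobi curve to the universal covering of the Lagrangian Grassmannian. The lift is obtained from finite-dimensional approximations of the problem. We show that the Jacobi curve alone determines the index. Whenever the Legendre condition holds and the curve exists, the index, finite or infinite, is the number of conjugate times counted with explicit multiplicities; in all other cases it is infinite. The data need only be bounded and measurable. We also characterize the Jacobi curve as the minimal solution of a differential inequality, and prove that the Jacobi curves of finite index are exactly the left-continuous monotone curves.
\end{abstract}

\section*{Introduction}

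Take an extremal of the functional
$$
\int_0^T L(q,\dot q)\,dt,\qquad q\in\R^n,
$$
with fixed end-points, and suppose that $L_{\dot q\dot q}>0$. The solutions of the linearized Hamiltonian system that start in the vertical plane $\Pi$ fill at time $t$ a Lagrangian plane $\cL_t$. These planes form the Jacobi curve, and the negative inertia index of the Hessian can be read from it.

\begin{theorem*}[Morse]
$\displaystyle \ind^-\Hess=\sum_{0<t<T}\dim(\cL_t\cap\Pi)$.
\end{theorem*}

An extremal of an optimal control problem may be abnormal, may contain singular arcs, and may switch on an arbitrarily complicated set of times. In general it has no Jacobi equation. The theory of $\cL$-derivatives~\cite{AG97,A98} still defines $\cL_t$, as a limit over finite-dimensional spaces of variations, and the limit exists if the index is finite. The resulting curve is usually discontinuous. Let $\cL^c$ be its extension by the value $\Pi$ to $[-1,0)\cup(T,T+1]$. The index theorem known at this level of generality is the following one, in which $\Li$ is the Leray index.

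\begin{theorem*}[Agrachev and Beschastnyi, {\cite[Theorem 2.4]{AB}}]
Assume that $\ind^-\Hess<\infty$. Approximate $\cL^c$ using piecewise constant variations, and lift the approximations to the universal covering of the Lagrangian Grassmannian. Then these lifts converge pointwise to a lift $\tilde\cL$ of $\cL^c$, and
\begin{equation}\label{eq:AB}
\ind^-\Hess=\frac12\Big(\Li(\tilde\cL_{T+1},\tilde\Pi)-\Li(\tilde\cL_{-1},\tilde\Pi)\Big)+\dim\Big(\Pi\cap\bigcap_{0\le t\le T}\cL_t\Big)-n .
\end{equation}
\end{theorem*}

Two things separate this statement from the theorem of Morse. First, the lift is additional information. A lift that is allowed to be discontinuous can make full turns at any instant, and these leave no trace on the curve. The theorem selects the correct lift by going back to the approximations, so it does not say whether the Jacobi curve determines the index. Second, the index has to be known to be finite in advance.

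We remove both restrictions. In Definition~\ref{def:conj} we attach to each time $t$ a multiplicity $m_\Pi(t)\in\{0,\dots,n\}$. It depends only on the right germ of the curve at $t$ and on the vertical vectors common to all earlier planes. Let $\ind_\Pi\cL^c$ be the supremum, over all partitions, of the sums of the positive Maslov indices $\ind_\Pi(\cL^c_{t_i},\cL^c_{t_{i+1}})$. Our main result is Theorem~\ref{thm:main}:

\begin{theorem*}
Suppose that an extremal satisfies the non-strict Legendre condition and that its Jacobi curve exists. Then
\begin{equation}\label{eq:intro}
\ind^-\Hess=\sum_{0\le t<T}m_\Pi(t)=\ind_\Pi\cL^c+\dim\Big(\Pi\cap\bigcap_{0\le t\le T}\cL_t\Big)-n,
\end{equation}
whether these quantities are finite or infinite. If one of the two assumptions fails, the index is infinite.
\end{theorem*}

In particular, the Leray term in~\eqref{eq:AB} equals $\ind_\Pi\cL^c$, and there are no hidden turns.

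The proof also produces a replacement for the missing Jacobi equation. It is a pointwise differential inequality for curves in the Lagrangian Grassmannian. Theorem~\ref{thm:min} states that the Morse index of any extremal is the least number of conjugate times of a monotone solution of this inequality, and that, if there are solutions, the Jacobi curve is the unique minimal one. Finally, every left-continuous monotone curve is a Jacobi curve, already for a scalar control (Corollary~\ref{cor:real}). So the class of curves to which~\eqref{eq:intro} has to be applied cannot be narrowed.

To our knowledge, formulas for the index in terms of the curve itself were known only under regularity assumptions. They go back to Agrachev and Gamkrelidze~\cite{A90,AG90}. Recently Agrachev and Motta~\cite[Theorem 6.14]{AM} obtained one for normal extremals made of finitely many regular arcs with nondegenerate switchings, and defined conjugate times in that setting. Jacobi curves of piecewise analytic problems with one-dimensional variations were computed in~\cite{AB2}, and changes of boundary conditions were studied in~\cite{ABB}. Discontinuous monotone curves, the monotonicity of Jacobi curves, and the use of triple indices to bound the Morse index from below come from~\cite{A90,A98,AB17,AB}. We reprove what we need of these facts and claim no novelty for them.

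For the upper bound we borrow an idea from singular linear-quadratic theory. There, under controllability assumptions, nonnegativity of a functional is characterized by a dissipation inequality for a matrix function of bounded variation, and the value function is an extremal solution~\cite{Mol,CA77,CA}. See also~\cite{MH} for passive systems with irregular coefficients. Those results concern index zero and a single chart. We apply the same idea in charts adapted to the jumps of the curve, where neither controllability nor nonnegativity is needed.

In Section~\ref{sec:one} we interpret $\cL$-derivatives as value functions and introduce the Jacobi inequality. Subsection~\ref{sec:curves} treats monotone curves and conjugate times. The Morse theorem is proved in Subsection~\ref{sec:morse}, and the minimum principle in Subsection~\ref{sec:min}. The proofs of two algebraic lemmas are in Appendix~\ref{app}. Formula~\eqref{eq:AB} is not used in any proof.

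\section{$\cL$-derivatives and the second variation}\label{sec:one}

\subsection{Spaces of variations}

Let $(\Sigma,\sigma)$ be a real symplectic space of dimension $2n$. A \emph{plane} is a point of its Lagrangian Grassmannian $L(\Sigma)$, which is a compact manifold. The skew-orthogonal complement of a subspace $\Gamma$ is denoted by $\Gamma^\angle$. The set $\Delta^\pitchfork$ of planes transversal to a plane $\Delta$ is open and dense. Hence finitely many planes have a common transversal in every nonempty open set.

A \emph{chart} $\Delta^\pitchfork$ is a choice of linear coordinates $(p,q)\in\R^n\times\R^n$ in which
$$
\sigma((p,q),(p',q'))=p\cdot q'-q\cdot p',\qquad \Delta=\{p=0\}.
$$
Each plane of $\Delta^\pitchfork$ is a graph $\{q=Sp\}$ with $S$ symmetric, and we call $S$ its matrix. The chart is \emph{centred at} $\Pi$ if $\Pi=\{q=0\}$. This can be arranged for any $\Pi\in\Delta^\pitchfork$. Other coordinates with the same $\Delta$ replace $S$ by $B^TSB+A$ with $B$ invertible, so the inertia of a difference of two matrices depends only on $\Delta$.

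We write $S[a]=a\cdot Sa$, and $G[x]=G(x,x)$ for a bilinear form $G$. The index $\ind^+$ (respectively $\ind^-$) of a quadratic form is the supremum of the dimensions of the subspaces on which it is positive (respectively negative) definite.

\begin{definition}
A \emph{space of variations} over a plane $\cL_0$ is a real vector space $H$ with a linear map $\gamma:H\to\Sigma$, a bilinear form $Q$, and a subspace $C$ that $\gamma$ maps isomorphically onto $\cL_0$, such that
\begin{equation}\label{eq:axiom}
Q(x,y)-Q(y,x)=\sigma(\gamma x,\gamma y),\qquad Q(x,c)=0,\qquad x,y\in H,\ c\in C .
\end{equation}
\end{definition}

For every plane $\Pi$ the form $Q$ is symmetric on $\gamma^{-1}(\Pi)$, and we put
$$
I(H,\Pi)=\ind^+Q|_{\gamma^{-1}(\Pi)} .
$$
This number lies between $\ind^+Q|_{\ker\gamma}$ and $\ind^+Q|_{\ker\gamma}+n$. Its finiteness therefore does not depend on $\Pi$, and when it is finite we say that $H$ has \emph{finite index}. \emph{Finite coindex} is defined in the same way with $\ind^-$.

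For a subspace $W$ with $C\subset W\subset H$ let
$$
\cE(W)=\{\gamma x:\ x\in W,\ Q(x,W)=0\}.
$$
By~\eqref{eq:axiom} this subspace is isotropic. If $\dim W<\infty$, it is Lagrangian. Indeed, the left and right kernels of $Q|_W$ have the same dimension and the same intersection with $\ker\gamma$, while the image of the right kernel under $\gamma$ is isotropic and contains $\cL_0$.

\begin{definition}
The \emph{$\cL$-derivative} $\cL(H)$ is the limit, if it exists, of the net $\cE(W)$, where $W$ runs over the finite-dimensional subspaces containing $C$, ordered by inclusion.
\end{definition}

We call $x\in H$ an \emph{exact solution} if $Q(x,H)=0$. In this case $\gamma x\in\cE(W)$ for all $W\ni x$. Hence $\cE(H)\subset\cL(H)$ whenever the limit exists. If $\cE(H)$ is Lagrangian, the limit exists and equals $\cE(H)$.

Fix a chart $\Delta^\pitchfork$ containing $\cL_0$ and write $\gamma x=(p(x),q(x))$. Then $H=C\oplus\ker p$. By~\eqref{eq:axiom} the form
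$$
G(x,y)=Q(x,y)+q(x)\cdot p(y)
$$
is symmetric on all of $H$. It coincides with $Q$ on $\ker p=\gamma^{-1}(\Delta)$ and on $\ker q$. Suppose that $W$ is finite-dimensional and that $\cE(W)$ lies in the chart, with matrix $S_W$. Then there is a linear map $x_W:\R^n\to W$ with $p(x_W(a))=a$ and $Q(x_W(a),W)=0$, and it satisfies
\begin{equation}\label{eq:xW}
G(x_W(a),y)=S_Wa\cdot p(y),\qquad y\in W .
\end{equation}

The existence statement in the next proposition is due to Agrachev~\cite{A98}. The formula says that, in computing an index, the whole of $H$ can be replaced by the matrix of $\cL(H)$.

\begin{proposition}\label{prop:value}
Let $H$ have finite index. Then $\cL(H)$ exists. Let $\Delta$ be transversal to $\cL_0$ and $\cL(H)$, and let $S$ be the matrix of $\cL(H)$. For every vector space $Y$ and every quadratic form $R$ on $\R^n\times Y$,
\begin{equation}\label{eq:subst}
\ind^+\big(G[x]+R[p(x),y]\big)=I(H,\Delta)+\ind^+\big(S[a]+R[a,y]\big),
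\end{equation}
where the two forms are taken on $H\times Y$ and on $\R^n\times Y$.
\end{proposition}

\begin{proof}
Let $\Lambda$ be a cluster point of the net, let $\Delta$ be transversal to $\cL_0$ and $\Lambda$, and let $S$ be the matrix of $\Lambda$. Choose a subspace $P\subset\ker p$ of dimension $I(H,\Delta)$ on which $G$ is positive definite, and let $H'$ be its $G$-orthogonal complement. Then $H=P\oplus H'$, and $G\le0$ on $H'\cap\ker p$.

Suppose that $W\supset C+P$ and $\cE(W)\in\Delta^\pitchfork$. By~\eqref{eq:xW} we have $x_W(a)\in H'$, and for $x\in W\cap H'$ with $p(x)=a$,
$$
G[x]=S_W[a]+G[x-x_W(a)]\le S_W[a],
$$
with equality at $x=x_W(a)$. We can choose $W$ so that it contains any given $x$ and $S_W$ is arbitrarily close to $S$. Therefore
\begin{equation}\label{eq:sup}
S[a]=\sup\{G[x]:\ x\in H',\ p(x)=a\}.
\end{equation}
The right-hand side does not involve $\Lambda$. The same $\Delta$ and $P$ can be used for any two cluster points, so there is only one. By compactness the net converges.

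For the form on the left of~\eqref{eq:subst}, the subspace $P\times0$ is positive and orthogonal to $H'\times Y$. It contributes $I(H,\Delta)$. On $H'\times Y$ this form does not exceed the pull-back of $S+R$, by~\eqref{eq:sup}. This gives the inequality $\le$. Conversely, a finite-dimensional subspace on which $S+R$ is positive definite stays positive for $S_W+R$ when $S_W$ is close to $S$. The map $(a,y)\mapsto(x_W(a),y)$ sends it to a positive subspace of $H'\times Y$ of the same dimension.
\end{proof}

The next two lemmas are proved in Appendix~\ref{app}. The first is a form of the usual rule for changing the reference plane; compare~\cite{Dui,ABB}. The second is related to the necessary condition for the existence of $\cL$-derivatives stated in~\cite[Theorem 2.2]{AB17}.

\begin{lemma}\label{lem:change}
Let $H$ have finite index, and let $\Delta$ be transversal to $\Pi$, $\cL_0$ and $\cL(H)$. Let $S_0$ and $S$ be the matrices of $\cL_0$ and $\cL(H)$ in a chart $\Delta^\pitchfork$ centred at $\Pi$. Then
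$$
I(H,\Pi)+\dim(\Pi\cap\cL_0)-\dim\big(\Pi\cap(\gamma H)^\angle\big)=I(H,\Delta)+\ind^+S-\ind^+S_0 .
$$
\end{lemma}

\begin{lemma}\label{lem:rigid}
If the index and the coindex of $H$ are both infinite and $\cL(H)$ exists, then $\cL(H)=\cE(H)$.
\end{lemma}

\subsection{The Jacobi curve of an extremal}

Consider the problem
$$
\dot q=f(u,q),\qquad q(0)\in M_0\subset M,\quad q(T)=q_T,\qquad \int_0^TL(u,q)\,dt\to\min,
$$
on an $n$-dimensional manifold $M$, where $M_0$ is a submanifold and $u\in\R^k$. Let $\lambda(t)$ be an extremal with bounded measurable control $\tilde u$ and Hamiltonian $h(u,\lambda)=\langle\lambda,f\rangle-\nu L$, $\nu\in\{0,1\}$. Let $\Phi_t$ be the flow of $\vec h(\tilde u(t),\cdot)$. In $\Sigma=T_{\lambda(0)}(T^*M)$ we have the vertical plane $\Pi$ and the plane $\cL_0$ tangent to the conormal bundle of $M_0$. Put
$$
X(t)=\frac{\partial}{\partial u}\Big|_{\tilde u(t)}\big((\Phi_t)_*^{-1}\vec h(u,\cdot)\big)(\lambda(0)),\qquad
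b(t)=\frac{\partial^2h}{\partial u^2}(\tilde u(t),\lambda(t)).
$$
Problems with constraints on the control are brought to the same form in~\cite[Subsection 1.3]{AB}, by adding time variations and keeping the two-sided variations.

We shall use only that the linear maps $X(t):\R^k\to\Sigma$ and the symmetric forms $b(t)$ are bounded and measurable. From now on a \emph{problem} is any such pair $(X,b)$ together with any plane $\cL_0$, and $\Pi$ is an arbitrary plane. The \emph{Legendre condition} is $b(t)\le0$ for almost every $t$.

Let $H_t=\cL_0\times L^2([0,t],\R^k)$ and $C=\cL_0\times0$. For $x=(\eta_0,v)$ and $x'=(\eta_0',v')$ in $H_t$ put
$$
\eta(\tau)=\eta_0+\int_0^\tau Xv\,d\theta,\qquad\gamma x=\eta(t),\qquad
Q(x,x')=\int_0^t\big(\sigma(\eta,Xv')+b(v,v')\big)\,d\tau .
$$
Integrating the derivative of $\sigma(\eta,\eta')$ gives~\eqref{eq:axiom}, so $H_t$ is a space of variations. For $s\le t$, extension of $v$ by zero embeds $H_s$ in $H_t$ and preserves $\gamma$ and $Q$. An element of $H_t$ is an exact solution if and only if
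\begin{equation}\label{eq:exact}
\sigma(\eta(\tau),X(\tau)w)+b(\tau)(v(\tau),w)=0\qquad\text{for a.e. }\tau\in[0,t]\text{ and all }w\in\R^k .
\end{equation}

\begin{definition}
The \emph{Jacobi curve} is $\cL_t=\cL(H_t)$. We say that it exists if this limit exists for every $t\in[0,T]$. We write $I_t(\Pi)=I(H_t,\Pi)$.
\end{definition}

By~\cite[Proposition 1.2]{AB} this is the curve that appears in~\eqref{eq:AB}. By~\cite[Proposition A.1]{AB} the Hessian of the control problem is the form $-Q$ on $\gamma^{-1}(\Pi)\subset H_T$, taken modulo the subspace $(\cL_0\cap\Pi)\times0$ of its kernel. Thus, for the vertical plane,
$$
\ind^-\Hess=I_T(\Pi).
$$

In a chart write $X=(X^p,X^q)$ and $\eta=(p,q)$. Then
\begin{equation}\label{eq:parts}
\sigma(\eta,\dot\eta)=2p\cdot\dot q-\frac{d}{d\tau}(p\cdot q).
\end{equation}
For $a\in\R^n$ and $v\in L^2([s,t],\R^k)$ define
$$
p(\tau)=a+\int_s^\tau X^pv\,d\theta,\qquad F_{s,t}[a,v]=\int_s^t\big(2p\cdot X^qv+b[v]\big)\,d\tau .
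$$
If the chart contains $\cL_0$, with matrix $S_0$, then~\eqref{eq:parts} gives $G[x]=S_0[p(0)]+F_{0,t}[p(0),v]$ on $H_t$. Consequently, if we write $H_t=H_s\times L^2([s,t],\R^k)$,
\begin{equation}\label{eq:split}
G[(x,v)]=G[x]+F_{s,t}[p(x),v],\qquad x\in H_s .
\end{equation}
The matrix of $\cL_t$ will be denoted by $S_t$.

\begin{lemma}\label{lem:incr}
Let $H_t$ have finite index, let $s<t$, and let $\Delta$ be transversal to $\cL_0$, $\cL_s$ and $\cL_t$. Put
$$
D_{s,t}[a,v]=S_s[a]+F_{s,t}[a,v]-S_t[p(t)].
$$
Then $I_t(\Delta)-I_s(\Delta)=\ind^+D_{s,t}\ge\ind^+(S_s-S_t)$.
\end{lemma}

\begin{proof}
We compute the index of the form $G-S_t[p(t)]$ on $H_t$ in two ways. Proposition~\ref{prop:value} applied to $H_t$ gives $I_t(\Delta)$. The same proposition applied to $H_s$, together with~\eqref{eq:split}, gives $I_s(\Delta)+\ind^+D_{s,t}$. The inequality follows by restricting to $v=0$.
\end{proof}

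The first assertion of the next lemma is~\cite[Lemma 1.1]{AB}.

\begin{lemma}\label{lem:left}
Let $t>0$ and let $H_t$ have finite index. Then $\cL_s\to\cL_t$ as $s\uparrow t$. If $\Delta$ is transversal to $\cL_0$ and $\cL_t$, then $I_s(\Delta)=I_t(\Delta)$ for all $s<t$ close to $t$.
\end{lemma}

\begin{proof}
Let $s_j\uparrow t$ and $\cL_{s_j}\to\Lambda$. Take any $\Delta$ transversal to $\cL_0$, $\cL_t$ and $\Lambda$, and let $S$ be the matrix of $\Lambda$. For a symmetric matrix $A$ the form $G[x]-A[p(x)]$ is continuous on $H_t$ and has finite $\ind^+$. The union of the $H_{s_j}$ is dense in $H_t$, so this index is attained on $H_{s_j}$ for large $j$. By~\eqref{eq:subst},
$$
I_{s_j}(\Delta)+\ind^+(S_{s_j}-A)=I_t(\Delta)+\ind^+(S_t-A)\qquad\text{for large }j .
$$
Taking for $A$ a large multiple of the identity, we get $I_{s_j}(\Delta)=I_t(\Delta)$ for large $j$. Then $A=S_t$ gives $S\le S_t$, and $A=S+\eps\id$ gives $S_t\le S+\eps\id$ for every $\eps>0$. So $\Lambda=\cL_t$. Both assertions follow, because $L(\Sigma)$ is compact and $I_s(\Delta)$ is nondecreasing in $s$.
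\end{proof}

\subsection{The Jacobi inequality}

If a curve $\Lambda_t$ in $L(\Sigma)$ is differentiable at $t$, its velocity is the quadratic form $\dot\Lambda_t[\lambda]=\sigma(\lambda,\dot\lambda)$ on $\Lambda_t$. Here $\dot\lambda$ is the derivative at $t$ of any section of the curve through $\lambda$. In a chart, $\dot\Lambda_t[(a,S_ta)]=\dot S_t[a]$.

\begin{definition}
A curve $\Lambda$ satisfies the \emph{Jacobi inequality} at $t$ if it is differentiable at $t$ and
\begin{equation}\label{eq:J}
\Theta_t[\lambda,w]:=\dot\Lambda_t[\lambda]-2\sigma(\lambda,X(t)w)-b(t)[w]\ge0\qquad\text{for all }\lambda\in\Lambda_t,\ w\in\R^k .
\end{equation}
\end{definition}

For $\lambda=0$ this is the Legendre condition. If $b(t)[w]=0$, then replacing $w$ by its multiples shows that $\sigma(\Lambda_t,X(t)w)=0$. So~\eqref{eq:J} implies
\begin{equation}\label{eq:goh}
X(t)\ker b(t)\subset\Lambda_t ,
\end{equation}
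which contains the Goh condition that $X(t)\ker b(t)$ is isotropic.

\begin{lemma}\label{lem:exact}
Assume the Legendre condition, and let $\cE(H_t)$ be Lagrangian for some $t>0$. Then on some interval $(t-\eps,t]$ the planes $\cL_s$ exist, depend continuously on $s$, and satisfy the Jacobi inequality almost everywhere.
\end{lemma}

\begin{proof}
Choose $n$ exact solutions whose values $\eta_i(t)$ are independent. By~\eqref{eq:exact} their restrictions to $[0,s]$ are exact solutions in $H_s$. For $s$ close to $t$ the vectors $\eta_i(s)$ are independent, so they form a basis of $\cL_s$. For almost every such $s$ and every linear combination $(\eta,v)$ of these solutions, \eqref{eq:exact} gives
$$
\dot\cL_s[\eta(s)]=\sigma(\eta(s),X(s)v(s))=-b(s)[v(s)],\qquad
\Theta_s[\eta(s),w]=-b(s)[v(s)-w]\ge0 . \qedhere
$$
\end{proof}

\section{Monotone curves and Morse type theorems}

\subsection{Triple index and conjugate times}\label{sec:curves}

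Given three planes, let $\fq_\Pi(\Lambda_1,\Lambda_2)$ be the quadratic form $\lambda_1+\lambda_2\mapsto\sigma(\lambda_1,\lambda_2)$ on $(\Lambda_1+\Lambda_2)\cap\Pi$, where $\lambda_i\in\Lambda_i$. Put
$$
\iota_\Pi(\Lambda_1,\Lambda_2)=\ind^+\fq_\Pi(\Lambda_1,\Lambda_2)+\dim(\Lambda_1\cap\Pi)-\dim(\Lambda_1\cap\Lambda_2\cap\Pi).
$$
This is the triple index of Duistermaat~\cite{Dui,BCLS}. The positive Maslov index of~\cite{A90,AB} is
\begin{equation}\label{eq:posind}
\ind_\Pi(\Lambda_1,\Lambda_2)=\iota_\Pi(\Lambda_1,\Lambda_2)+\tfrac12\dim(\Lambda_2\cap\Pi)-\tfrac12\dim(\Lambda_1\cap\Pi).
\end{equation}
The following properties are known; see~\cite[Theorem 1.4]{BCLS}.

\begin{lemma}\label{lem:iota}
Let $S_1,S_2$ be the matrices of $\Lambda_1,\Lambda_2$ in a chart $\Delta^\pitchfork$ centred at $\Pi$. Then
\begin{equation}\label{eq:iota}
\begin{aligned}
\iota_\Delta(\Lambda_1,\Lambda_2)&=\ind^+(S_1-S_2),\\
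\iota_\Pi(\Lambda_1,\Lambda_2)&=\ind^+(S_1-S_2)+\ind^+S_2-\ind^+S_1 .
\end{aligned}
\end{equation}
The function $\iota_\Pi$ takes values in $\{0,\dots,n\}$, is lower semicontinuous in its second argument, and satisfies $\iota_\Pi(\Lambda_1,\Lambda_3)\le\iota_\Pi(\Lambda_1,\Lambda_2)+\iota_\Pi(\Lambda_2,\Lambda_3)$.
\end{lemma}

\begin{proof}
The first formula follows from $\sigma((a,S_1a),(-a,-S_2a))=(S_1-S_2)[a]$. For the second, take $H=\Lambda_1\times\Lambda_2$ and $C=\Lambda_1\times0$, with $\gamma(\lambda_1,\lambda_2)=\lambda_1+\lambda_2$ and $Q((\lambda_1,\lambda_2),(\lambda_1',\lambda_2'))=\sigma(\lambda_1,\lambda_2')$. This is a space of variations over $\Lambda_1$, and
$$
\cL(H)=\Lambda_2,\qquad(\gamma H)^\angle=\Lambda_1\cap\Lambda_2,\qquad I(H,\Pi)=\ind^+\fq_\Pi(\Lambda_1,\Lambda_2).
$$
So the second formula is Lemma~\ref{lem:change}. The remaining statements follow from it, since $\ind^+$ is lower semicontinuous and
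$$
\ind^+A+\ind^+B-n\le\ind^+(A+B)\le\ind^+A+\ind^+B . \qedhere
$$
\end{proof}

For a curve $\Lambda:[0,T]\to L(\Sigma)$, not necessarily continuous, let
$$
\iota_\Pi(\Lambda;[r,s])=\sup\sum_i\iota_\Pi(\Lambda_{t_i},\Lambda_{t_{i+1}}),
$$
the supremum being over all partitions $r=t_0<\dots<t_l=s$. By the triangle inequality it is additive on adjacent intervals.

\begin{definition}
The curve $\Lambda$ is \emph{monotone} if $\iota_\Pi(\Lambda;[0,T])<\infty$.
\end{definition}

By~\eqref{eq:posind} this agrees with~\cite[Definition 2.6]{AB}. It does not depend on $\Pi$. Indeed, given a partition and planes $\Pi,\Pi'$, choose $\Delta$ transversal to them and to all $\Lambda_{t_i}$. By~\eqref{eq:iota} the sums for $\Pi$ and for $\Pi'$ each differ from the sum for $\Delta$ by at most $n$.

\begin{lemma}\label{lem:mono}
A monotone curve has one-sided limits $\Lambda_{t+}$ for $t<T$ and $\Lambda_{t-}$ for $t>0$. In any chart containing $\Lambda_{t+}$ its matrix is bounded and nondecreasing on some interval $(t,t+\eps)$, and similarly on the left. In particular, it is differentiable almost everywhere, with $\dot\Lambda_t\ge0$.
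\end{lemma}

\begin{proof}
For every plane $\Delta$ there is $\eps>0$ such that $\iota_\Delta(\Lambda_r,\Lambda_s)=0$ for $t<r<s<t+\eps$. Otherwise infinitely many disjoint intervals would each contribute at least one to $\iota_\Delta(\Lambda;[0,T])$. If $\Lambda_r,\Lambda_s\in\Delta^\pitchfork$, this vanishing means that $S_r\le S_s$.

Take two cluster points of $\Lambda_s$ as $s\downarrow t$, with matrices $S',S''$ in a common chart. Letting first $r$ and then $s$ tend to $t$ along suitable sequences, we get $S'\le S''$. By symmetry $S'=S''$, so the limit exists. The left side is treated in the same way. By compactness, $[0,T]$ is covered up to finitely many points by finitely many of the intervals obtained, which gives the last statement.
\end{proof}

Let $\Lambda$ be monotone and left-continuous, and put $\Lambda_{T+}=\Lambda_T$. We say that $\Delta$ is \emph{adapted at $t$} if it is transversal to $\Lambda_t$ and $\Lambda_{t+}$, and $S_t\le S_{t+}$.

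Adapted planes exist. A pair of planes is determined up to a symplectic map by the dimension of their intersection, so in some chart $S_t=0$ and $S_{t+}$ is diagonal with entries $0$ and $1$. Adapted planes form an open set, because the rank of $S_{t+}-S_t$ does not depend on $\Delta$. We may therefore require in addition that $\Delta$ is transversal to finitely many given planes.

If $\Delta$ is adapted at $t$, then by Lemma~\ref{lem:mono} there is an interval $U\ni t$, open in $[0,T]$, on which the curve stays in $\Delta^\pitchfork$ and its matrix is nondecreasing. If the chart is centred at $\Pi$, then~\eqref{eq:iota} gives
\begin{equation}\label{eq:local}
\iota_\Pi(\Lambda;[r,s])=\iota_\Pi(\Lambda_r,\Lambda_s)=\ind^+S_s-\ind^+S_r,\qquad r\le s\text{ in }U .
\end{equation}

\begin{definition}\label{def:conj}
Let $\Lambda:[0,T]\to L(\Sigma)$ be any curve, and let $N_t=\Pi\cap\bigcap_{0\le s\le t}\Lambda_s$. The \emph{multiplicity} of a time $t\in[0,T)$ is
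\begin{equation}\label{eq:mult}
m_\Pi(t)=\limsup_{s\downarrow t}\left(\ind^+\fq_\Pi(\Lambda_t,\Lambda_s)+\dim\frac{\Lambda_t\cap\Pi}{N_t+(\Lambda_t\cap\Lambda_s\cap\Pi)}\right).
\end{equation}
We call $t$ \emph{conjugate} if $m_\Pi(t)>0$, and we put $\mu_\Pi(\Lambda)=\sum_{0\le t<T}m_\Pi(t)$.
\end{definition}

The first term counts the directions in which the curve jumps over the Maslov train of $\Pi$. The second counts the vertical directions that the curve loses at time $t$, apart from those it has had from the start. For related definitions in more regular settings see~\cite{Kratz} and~\cite[Definition 1.8]{AM}. The expression in the brackets equals
\begin{equation}\label{eq:bracket}
\iota_\Pi(\Lambda_t,\Lambda_s)-\dim N_t+\dim(N_t\cap\Lambda_s),
\end{equation}
so $0\le m_\Pi(t)\le n$. For a smooth curve with $\dot\Lambda_t>0$, formula~\eqref{eq:local} gives $m_\Pi(0)=0$ and $m_\Pi(t)=\dim(\Lambda_t\cap\Pi)$ for $t>0$. These are the classical multiplicities.

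As in the Introduction, let $\Lambda^c$ be the extension of $\Lambda$ by $\Pi$ to $[-1,T+1]$. Let $\ind_\Pi\Lambda^c$ be the supremum of the sums $\sum\ind_\Pi(\Lambda^c_{t_i},\Lambda^c_{t_{i+1}})$ over the partitions of this interval.

\begin{proposition}\label{prop:count}
For every left-continuous curve,
\begin{equation}\label{eq:count}
\mu_\Pi(\Lambda)=\iota_\Pi(\Lambda;[0,T])-\dim N_0+\dim N_T=\ind_\Pi\Lambda^c+\dim N_T-n .
\end{equation}
In particular, $\mu_\Pi(\Lambda)$ is finite if and only if $\Lambda$ is monotone. In that case every partition of sufficiently small mesh realizes the supremum $\iota_\Pi(\Lambda;[0,T])$.
\end{proposition}

\begin{proof}
For a closed curve the correction terms in~\eqref{eq:posind} cancel. Moreover $\iota_\Pi(\Pi,\Lambda_0)=n-\dim N_0$ and $\iota_\Pi(\Lambda_T,\Pi)=0$. This gives the second equality. We prove the first.

\emph{Step 1.} Suppose that $\Lambda$ is monotone, and put $g(s)=\iota_\Pi(\Lambda;[0,s])+\dim N_s$. Fix $t$, a chart adapted at $t$ and centred at $\Pi$, and an interval $U$ as in~\eqref{eq:local}.

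Let $r<s$ be in $U$. If $S_ra=S_sa=0$, then $S_\tau a=0$ for $\tau\in[r,s]$, because $0\le S_\tau-S_r\le S_s-S_r$. Hence $N_s=N_r\cap\Lambda_s$. By~\eqref{eq:local} and~\eqref{eq:bracket}, the difference $g(s)-g(r)$ is the expression in the brackets of~\eqref{eq:mult} for the pair of times $r,s$. So $g$ is nondecreasing and $g(t+)-g(t)=m_\Pi(t)$.

As $s\uparrow t$ the matrices $S_s$ increase to $S_t$, so $\ind^+S_s=\ind^+S_t$ for $s$ close to $t$. The spaces $N_s$ stabilize, and by left continuity they stabilize at $N_t$. Thus $g$ is left-continuous. Being integer-valued, it satisfies $g(T)-g(0)=\sum m_\Pi(t)$, which is~\eqref{eq:count}. The statement on partitions follows from~\eqref{eq:local} once the mesh is less than a Lebesgue number of the cover by the intervals $U$.

\emph{Step 2.} It remains to show that $\mu_\Pi(\Lambda)<\infty$ implies monotonicity. Put
$$
\bar m(t)=\limsup_{s\downarrow t}\iota_\Pi(\Lambda_t,\Lambda_s).
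$$
By~\eqref{eq:bracket} we have $\bar m(t)=m_\Pi(t)$ unless $N_s\ne N_t$ for all $s>t$, and this happens for at most $n$ values of $t$. So $\sum\bar m(t)<\infty$, and it is enough to prove that
$$
\iota_\Pi(\Lambda_r,\Lambda_s)\le\sum_{r\le t<s}\bar m(t),\qquad r\le s .
$$
Fix $r$, suppose that this fails for some $s$, and let $s^*$ be the infimum of such $s$. The inequality holds at $s^*$. This is trivial if $s^*=r$, and otherwise it follows from left continuity and lower semicontinuity. Hence $s^*<T$. By the triangle inequality it also holds for all $s>s^*$ close to $s^*$, which is a contradiction.
\end{proof}

\subsection{The Morse theorem}\label{sec:morse}

We begin with the case of finite index. An abstract increasing family of spaces of variations can have hidden turns. For example, adding to $H$ a $Q$-orthogonal vector $e$ with $\gamma e=0$ and $Q(e,e)=1$ raises every index by one and does not change $\cL(H)$. Step 2 below shows that this cannot happen in the family $H_t$.

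\begin{proposition}\label{prop:finite}
Let $H_T$ have finite index. Then the Jacobi curve exists, is left-continuous and monotone, and satisfies the Jacobi inequality almost everywhere. Moreover, $I_T(\Pi)=\mu_\Pi(\cL)$ for every plane $\Pi$.
\end{proposition}

\begin{proof}
\emph{Step 1.} Existence and left continuity are given by Proposition~\ref{prop:value} and Lemma~\ref{lem:left}. For a partition of $[0,T]$ choose $\Delta$ transversal to $\Pi$ and to all $\cL_{t_i}$. By~\eqref{eq:iota} and Lemma~\ref{lem:incr},
$$
\sum_i\iota_\Pi(\cL_{t_i},\cL_{t_{i+1}})\le n+\sum_i\ind^+(S_{t_i}-S_{t_{i+1}})\le n+I_T(\Delta)\le2n+I_T(\Pi).
$$
So the curve is monotone.

\emph{Step 2.} Fix $t\in[0,T]$. Take $\Delta$ adapted at $t$ and transversal to $\cL_0$ and $\Pi$, and centre the chart at $\Pi$. We claim that $I_s(\Delta)$ is constant for $s$ near $t$.

On the left of $t$ this is Lemma~\ref{lem:left}. Let $t<T$. The function $I_s(\Delta)$ is nondecreasing and integer-valued, so it is constant on some interval $(t,t+\eps]$ on which the curve stays in the chart. By Lemma~\ref{lem:incr},
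$$
D_{r,s}\le0,\qquad t<r<s\le t+\eps .
$$
Fix such an $s$. Take $a\in\R^n$ and $v\in L^2([t,s],\R^k)$, and let $p(\tau)=a+\int_t^\tau X^pv\,d\theta$. Apply the last inequality to $(p(r),v|_{[r,s]})$ and let $r\downarrow t$. We obtain
$$
S_{t+}[a]+F_{t,s}[a,v]-S_s[p(s)]\le0 .
$$
Since $S_t\le S_{t+}$, it follows that $D_{t,s}\le0$. Lemma~\ref{lem:incr} now gives $I_s(\Delta)=I_t(\Delta)$, which proves the claim.

We have thus found an interval $U\ni t$, open in $[0,T]$, on which~\eqref{eq:local} holds, $I_s(\Delta)$ is constant, and $D_{r,s}\le0$ for all $r<s$.

\emph{Step 3.} Let $r$ be an interior point of $U$ that is a Lebesgue point of $X$ and $b$ and at which $S$ is differentiable. Take $v$ equal to a constant $w$, and put $\lambda=(a,S_ra)$. Then
$$
0\ge\lim_{s\downarrow r}\frac{D_{r,s}[a,w]}{s-r}
=2a\cdot X^q(r)w+b(r)[w]-\dot S_r[a]-2S_ra\cdot X^p(r)w=-\Theta_r[\lambda,w].
$$
Finitely many intervals $U$ cover $[0,T]$, so the Jacobi inequality holds almost everywhere.

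\emph{Step 4.} We show that
\begin{equation}\label{eq:const}
(\gamma H_s)^\angle=\bigcap_{0\le r\le s}\cL_r .
\end{equation}
The left-hand side consists of the vectors $c\in\cL_0$ such that $\sigma(c,X(\tau)\,\cdot\,)=0$ almost everywhere on $[0,s]$. For such $c$ the pair $(c,0)$ is an exact solution in each $H_r$ with $r\le s$, so $c\in\cL_r$.

Conversely, let $c\in\cL_r$ for all $r\le s$. Then $\dot\cL_r[c]=0$ for almost every $r\le s$, and~\eqref{eq:J} gives $2\sigma(c,X(r)w)+b(r)[w]\le0$ for all $w$. This forces the linear term to vanish.

\emph{Step 5.} By Lemma~\ref{lem:change}, formula~\eqref{eq:const} and Step 2, for $s\in U$ we have
$$
I_s(\Pi)+\dim N_0-\dim N_s=I_t(\Delta)+\ind^+S_s-\ind^+S_0 .
$$
Together with~\eqref{eq:local} this shows that the function
$$
s\mapsto I_s(\Pi)+\dim N_0-\dim N_s-\iota_\Pi(\cL;[0,s])
$$
is constant on $U$. It does not depend on the chart, so it is locally constant on $[0,T]$. It vanishes at $s=0$, and hence at $s=T$. Proposition~\ref{prop:count} completes the proof.
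\end{proof}

To remove the assumption of finiteness we need a converse to Step 3.

\begin{lemma}\label{lem:picone}
If some monotone curve satisfies the Jacobi inequality almost everywhere on $[0,T]$, then $H_T$ has finite index.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:mono} and compactness there is a partition $0=t_0<\dots<t_l=T$ such that on each $(t_j,t_{j+1})$ the curve is given, in some chart, by a bounded nondecreasing matrix $S$. The elements of $H_T$ with $\eta(t_j)=0$ for all $j$ form a subspace of finite codimension in $\ker\gamma$. It suffices to show that $Q\le0$ on this subspace.

Apply~\eqref{eq:J} with $\lambda=(p,Sp)$ and $w=v$, so that $Xw=(\dot p,\dot q)$. This gives
$$
2p\cdot\dot q+b[v]\le\dot S[p]+2Sp\cdot\dot p
$$
almost everywhere on $(t_j,t_{j+1})$. The matrix measure $dS$ satisfies $dS\ge\dot S\,d\tau$, and $p$ is absolutely continuous and vanishes at both ends. By~\eqref{eq:parts} and integration by parts,
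$$
\int_{t_j}^{t_{j+1}}\big(\sigma(\eta,\dot\eta)+b[v]\big)\,d\tau\le\int_{(t_j,t_{j+1})}p\cdot dS\,p+2\int_{t_j}^{t_{j+1}}Sp\cdot\dot p\,d\tau=0 .
$$
Summing over $j$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X$ and $b$ be bounded and measurable, and let $\cL_0$ and $\Pi$ be arbitrary planes. Suppose that the Legendre condition holds and that the Jacobi curve exists. Then the curve is left-continuous, and
$$
I_T(\Pi)=\sum_{0\le t<T}m_\Pi(t)=\ind_\Pi\cL^c+\dim\Big(\Pi\cap\bigcap_{0\le t\le T}\cL_t\Big)-n
$$
in $\{0,1,2,\dots,\infty\}$. If one of the two assumptions fails, then $I_T(\Pi)=\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1.} If the index is finite, then both assumptions and the formula follow from Propositions~\ref{prop:finite} and~\ref{prop:count}, since~\eqref{eq:J} contains the Legendre condition. It remains to prove, under the two assumptions, that $\cL$ is left-continuous and that $\mu_\Pi(\cL)<\infty$ implies that the index is finite.

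\emph{Step 2.} Each $t\in(0,T]$ falls under at least one of three cases.
\begin{enumerate}
\item[(a)] $H_t$ has finite index. By Proposition~\ref{prop:finite} the curve is left-continuous at $t$, and $\Theta_\tau\ge0$ almost everywhere on $[0,t]$.
\item[(b)] $H_t$ has finite coindex. Replace $\sigma$ by $-\sigma$ and $b$ by $-b$. This changes the signs of $Q$ and $\Theta$ and preserves the Jacobi curve. By Proposition~\ref{prop:finite} the curve is left-continuous at $t$, and $\Theta_\tau\le0$ almost everywhere on $[0,t]$.
\item[(c)] The index and the coindex of $H_t$ are infinite. By Lemma~\ref{lem:rigid} the space $\cE(H_t)$ is Lagrangian. By Lemma~\ref{lem:exact} the curve is left-continuous at $t$, and $\Theta_\tau\ge0$ almost everywhere on some interval $(t-\eps,t)$.
\end{enumerate}
In particular, $\cL$ is left-continuous.

\emph{Step 3.} Suppose that $\mu_\Pi(\cL)<\infty$. By Proposition~\ref{prop:count} the curve is monotone, so $\dot\cL_\tau\ge0$ almost everywhere. In case (b), for almost every $\tau\le t$, the nonpositive form $\Theta_\tau$ is therefore nonnegative on $\cL_\tau\times0$. By the Legendre condition it is also nonnegative on $0\times\R^k$. Both subspaces then lie in its kernel, and $\Theta_\tau=0$.

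So in all three cases the Jacobi inequality holds almost everywhere on a left neighbourhood of $t$. Let $t^*$ be the infimum of those $t\in[0,T]$ for which it holds almost everywhere on $[t,T]$. Then it holds almost everywhere on $[t^*,T]$, and by what we have just shown $t^*=0$. By Lemma~\ref{lem:picone} the index is finite.
\end{proof}

In particular, the Hessian of an extremal is nonnegative if and only if the Legendre condition holds, the Jacobi curve exists, and there are no conjugate times in $[0,T)$.

\begin{example}
The Legendre condition cannot be dropped from the first assertion. For $X=0$ and $b=\id$ the Jacobi curve is constant and the index is infinite.

The infinite case of the formula occurs even for smooth data. Let $n=k=1$ and $\Pi=\{q=0\}$, and put
$$
\eta(t)=e^{-1/t}(\cos\log t,\sin\log t),\qquad X=\dot\eta,\qquad b=-\sigma(\eta,\dot\eta)=-t^{-1}e^{-2/t}.
$$
The pair $\eta_0=0$, $v\equiv1$ solves~\eqref{eq:exact}. Hence $\cL_t=\R\eta(t)$ exists for every $t>0$. All the times $e^{-j\pi}<T$ are conjugate, and the index is infinite.
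\end{example}

\begin{remark}
Boundary conditions that couple the two end-points are covered as well. Take $\Sigma\times\Sigma$ with the form $(-\sigma)\oplus\sigma$, take the diagonal as the initial plane, and replace $X$ by $(0,X)$. The expression for $Q$ is unchanged, and $\gamma x=(\eta(0),\eta(T))$. Theorem~\ref{thm:main} then computes the index of $Q$ under any Lagrangian condition on this pair.
\end{remark}

\subsection{A minimum principle for the index}\label{sec:min}

We now describe the index and the Jacobi curve without using generalized limits.

\begin{definition}
A \emph{supersolution} is a left-continuous monotone curve $\Lambda:[0,T]\to L(\Sigma)$ with $\Lambda_0=\cL_0$ that satisfies the Jacobi inequality almost everywhere.
\end{definition}

Given a bounded measurable function $Y:[0,T]\to\Sigma$, the \emph{extension of the problem by $Y$} is the problem with $k+1$ controls defined by
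$$
\hat X(t)(w,w_0)=X(t)w+w_0Y(t),\qquad\hat b(t)[(w,w_0)]=b(t)[w],
$$
with the same plane $\cL_0$. Objects related to it carry a hat.

\begin{theorem}\label{thm:min}
For every problem the following statements hold.
\begin{enumerate}
\item The supersolutions are exactly the Jacobi curves of the extensions of finite index.
\item For every plane $\Pi$,
$$
I_T(\Pi)=\min\{\mu_\Pi(\Lambda):\ \Lambda\text{ is a supersolution}\},
$$
where the minimum of the empty set is $\infty$.
\item If supersolutions exist, the Jacobi curve is the only one that minimizes $\mu_\Pi(\Lambda|_{[0,t]})$ for all planes $\Pi$ and all $t\in(0,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1.} The Jacobi curve of an extension of finite index is a supersolution: apply Proposition~\ref{prop:finite} and put $w_0=0$.

Conversely, let $\Lambda$ be a supersolution. Split $[0,T]$ into measurable sets $E_1,\dots,E_{2n}$, each of which meets every interval in a set of positive measure. To obtain them, enumerate the subintervals with rational ends. In each of them choose $2n$ disjoint nowhere dense compact sets of positive measure, disjoint from those chosen before, and assign one to each $E_i$. Add the remaining points to $E_1$.

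Fix a Euclidean structure and a basis $e_1,\dots,e_{2n}$ of $\Sigma$. Let $P_t$ be the orthogonal projection onto $\Lambda_t$. It is left-continuous in $t$, and hence measurable. Put
$$
Y(t)=P_te_i\qquad\text{for }t\in E_i .
$$
Since $Y(t)\in\Lambda_t$, the curve $\Lambda$ satisfies the Jacobi inequality of the extension by $Y$ almost everywhere. By Lemma~\ref{lem:picone} this extension has finite index. By Proposition~\ref{prop:finite} and~\eqref{eq:goh}, its Jacobi curve $\hat\cL$ is left-continuous and $Y(\tau)\in\hat\cL_\tau$ almost everywhere.

Given $t>0$ and $i$, let $\tau\uparrow t$ through points of $E_i$ at which this inclusion holds. We get $P_te_i\in\hat\cL_t$. These vectors span $\Lambda_t$, so $\hat\cL_t=\Lambda_t$. This proves the first statement.

\emph{Step 2.} Let $\Lambda$ be a supersolution, realized as in Step 1. Since $H_t\subset\hat H_t$, Proposition~\ref{prop:finite} gives
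$$
I_t(\Pi)\le\hat I_t(\Pi)=\mu_\Pi(\Lambda|_{[0,t]})<\infty .
$$
On the other hand, if the index is finite, then $\cL$ is a supersolution and $I_t(\Pi)=\mu_\Pi(\cL|_{[0,t]})$. This proves the second statement and the minimality in the third.

\emph{Step 3.} Suppose that $\Lambda=\hat\cL$ is also minimal, so that $\hat I_t(\Pi)=I_t(\Pi)$ for all $\Pi$ and $t$. Fix $t$ and a chart $\Delta^\pitchfork$ containing $\cL_0$, $\cL_t$ and $\hat\cL_t$. Let $\Pi_A=\{q=Ap\}$, where $A$ is symmetric and $S_0-A$ is invertible. Lemma~\ref{lem:change}, in the coordinates $(p,q-Ap)$, gives
$$
I_t(\Pi_A)=I_t(\Delta)+\ind^+(S_t-A)-\ind^+(S_0-A),
$$
and the same formula for the extension. Hence $\ind^+(S_t-A)=\ind^+(\hat S_t-A)$. The choices $A=S_t+\eps\id$ and $A=\hat S_t+\eps\id$ are admissible for all small $\eps>0$. They give $\hat S_t\le S_t$ and $S_t\le\hat S_t$.
\end{proof}

For a problem with no controls, or with $X=0$ and $b=0$, the Jacobi inequality reads $\dot\Lambda_t\ge0$. Every monotone curve satisfies it almost everywhere. The first statement of the theorem and Proposition~\ref{prop:finite} therefore give the following description.

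\begin{corollary}\label{cor:real}
A curve in $L(\Sigma)$ is the Jacobi curve of a problem of finite index if and only if it is left-continuous and monotone. The problem can be chosen with $k=1$ and $b=0$.
\end{corollary}

\begin{example}
All such curves that start at the vertical plane occur in a single polynomial control problem:
$$
\dot q=u_0z,\qquad q(0)=q(T)=0,\qquad\int_0^Tu_0\,(y\cdot q)\,dt\to\min,
$$
where $q\in\R^n$ and the control is $(u_0,y,z)\in\R\times\R^n\times\R^n$. The normal Hamiltonian is $h=u_0(p\cdot z-y\cdot q)$. For any bounded measurable $Y$, the control $u_0=0$, $(y,z)=Y(t)$ together with $p=q=0$ satisfies the maximum principle. Along this extremal $\Phi_t=\id$ and $b=0$, and $X(t)$ sends a variation to its $u_0$-component times $Y(t)$. This is the extension of the zero problem by $Y$.
\end{example}

\begin{example}
Let $n=k=1$, $b=0$ and $\cL_0=\Pi=\{q=0\}$, and let $X(t)=(\cos\theta(t),\sin\theta(t))$. Assume that $\theta$ is nondecreasing and left-continuous, that $\theta(0)=0$, and that all its jumps are smaller than $\pi$. It may be a Cantor function, or have a dense set of jumps. By~\eqref{eq:goh} the only supersolution is $\R X(t)$, so this is the Jacobi curve. A time $t$ is conjugate exactly when there is an integer $j\ge1$ such that $\theta(t)\le j\pi<\theta(s)$ for all $s>t$. The Morse index is therefore the number of multiples of $\pi$ in the open interval $(0,\theta(T))$.
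\end{example}

\appendix
\section{Proofs of the algebraic lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
We use the following standard identity~\cite[Lemma 2.7]{AB}. If $G$ is a quadratic form on a finite-dimensional space $W$, and $C^\perp$ is the $G$-orthogonal complement of a subspace $C\subset W$, then
$$
\ind^+G|_W=\ind^+G|_C+\ind^+G|_{C^\perp}+\dim(C\cap C^\perp)-\dim(C\cap\ker G|_W).
$$
By Proposition~\ref{prop:value} we have $\ind^+G=I(H,\Delta)+\ind^+S<\infty$. Choose a finite-dimensional $W\supset C$ so large that
$$
\ind^+G|_W=\ind^+G,\qquad\ind^+G|_{W\cap\ker q}=I(H,\Pi),\qquad\gamma W=\gamma H .
$$
For $c\in C$ we have $G(x,c)=q(x)\cdot p(c)$, and $p$ maps $C$ isomorphically onto $\R^n$. Therefore
$$
\ind^+G|_C=\ind^+S_0,\qquad C^\perp=W\cap\ker q,\qquad\gamma(C\cap C^\perp)=\Pi\cap\cL_0 .
$$
If $c\in C\cap C^\perp$, then $G(x,c)=\sigma(\gamma c,\gamma x)$. Since $(\gamma H)^\angle\subset\cL_0$, it follows that $\gamma(C\cap\ker G|_W)=\Pi\cap(\gamma H)^\angle$. Substituting these expressions in the identity proves the lemma.
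\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Take $\Delta$ transversal to $\cL_0$ and $\cL(H)$, and put $Z=\ker p$. The finite-dimensional subspaces containing $C$ have the form $C\oplus Y$ with $Y\subset Z$. By convergence there are finite-dimensional $Y\subset Z$ such that $\cE(C\oplus Y')\in\Delta^\pitchfork$ for all finite-dimensional $Y'$ with $Y\subset Y'\subset Z$. Among them choose one for which $\dim\ker G|_Y$ is least.

Then $\ker G|_Y\subset\ker G|_Z$. Indeed, if $y\in\ker G|_Y$, $z\in Z$ and $G(y,z)\ne0$, then $\ker G|_{Y+\R z}$ is a subspace of $\ker G|_Y$ that does not contain $y$. This contradicts the choice of $Y$.

Let $Y^\perp$ be the $G$-orthogonal complement of $Y$ in $Z$. It is also the orthogonal complement of any complement of $\ker G|_Y$ in $Y$, and $G$ is nondegenerate on such a subspace. Hence $Z=Y+Y^\perp$.

Fix $a\in\R^n$ and let $x=x_{C\oplus Y}(a)$. By~\eqref{eq:xW} we have $G(x,Y)=0$. Take $z\in Y^\perp$ with $G[z]=0$, and put $Y'=Y+\R z$ and $x'=x_{C\oplus Y'}(a)$. Then $G(x',z)=0$ by~\eqref{eq:xW}. The difference $x'-x$ lies in $Y'$, which is orthogonal to $z$. So $G(x,z)=0$.

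The space $Y^\perp$ has finite codimension in $Z$, and both inertia indices of $G|_Z$ are infinite. Thus $G$ takes both signs on $Y^\perp$. Such a space is spanned by its isotropic vectors: if $G[z]$ and $G[e]$ have opposite signs, the line $z+\R e$ contains two distinct isotropic vectors. It follows that $G(x,Z)=0$.

This means that $Q(x,Z)=0$. Since $Q(x,C)=0$, the vector $x$ is an exact solution. As $p(x)=a$ was arbitrary, $\cE(H)$ has dimension $n$, and so it equals $\cL(H)$.
\end{proof}

\end{document}
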